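# Calibrating the ξα-Estimator of a SVM from ξ and α Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ξα-estimator predicts the performance of a support vector machine (SVM) by counting the training examples with $r\alpha_i+\xi_i\ge 1$, for a factor $r$ fixed in advance. This paper asks whether ξ and α themselves reveal the factor that removes the bias of this count. In high dimension they do. The factor is the number of multipliers just below $C$ divided by the number of slacks just above zero. It yields consistent estimates of the error rate, recall, precision, and $F_1$ of the learned rule in $O(n)$ time, without access to the feature vectors, the kernel, or the dimension. The proof covers the ordinary SVM with threshold and a sparse bag-of-words topic model. No constant factor is consistent throughout this regime.

## 1 Introduction

Training a SVM returns a multiplier $\alpha_i$ and a slack $\xi_i$ for every example. [Joachims, 1999] estimates the number of leave-one-out errors by counting the examples with $r\alpha_i+\xi_i\ge1$. There $r=\rho R_\Delta^2$, where $R_\Delta^2$ bounds the range of the kernel. His theory uses $\rho=2$ and his experiments favor $\rho=1$. Even the latter leaves a bias: on one WebKB category the estimated $F_1$ is 35.9 and the measured one is 53.3. He asks whether the bias can be removed cheaply, and suggests retraining without each counted example. Two other questions come first:

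- Is there one factor per class for which the count is correct?
- If so, can it be read from the vectors ξ and α that are already at hand?

The second seems unlikely. The correct factor turns out to be the mean squared distance of a new document from the span of the unbounded support vectors, and ξ and α contain no feature vectors. Nevertheless, both answers are yes when the number of features is proportional to the number of examples. Within each class, and for small $\tau$, the factor is estimated by

$$\frac{|\{i: C-\tau\le\alpha_i<C\}|}{|\{i: 0<\xi_i\le\tau\}|}.$$

Section 2 describes the learning tasks, section 3 reviews existing estimators, and section 4 collects facts about SVMs. Section 5 defines the new estimators and proves their consistency under general conditions. Section 6 verifies these conditions in two models and examines the limits of the result.

## 2 High-Dimensional Classification Tasks

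The training sample consists of $n$ i.i.d. examples $(x_i,y_i)\in\mathbb R^p\times\{-1,+1\}$. Class $y$ has probability $\pi_y$ and $n_y$ training examples. The distribution and $p$ may change with $n$, and all limits are for $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Performance Measures

The margin of $(x,y)$ under a rule $(w,b)$ is $y(w\cdot x+b)$. Let $Q_y$ be the distribution function of the margin of a fresh example of class $y$, with the learned rule held fixed. Apart from ties at zero, $\pi_+Q_+(0)$ and $\pi_-Q_-(0)$ are the probabilities of a false negative and a false positive. Together with $\pi_+$ they determine $Err$, $Rec$, $Prec$, and $F_1$. All four refer to the rule actually learned.

### 2.2 Two Models

Fix a constant $L$. In both models $\pi_y\ge 1/L$ and $(1+1/L)n\le p\le Ln$.

**Topic model.** Word $k$ has a base rate $\lambda_k$, and $n\min_k\lambda_k\to\infty$. A document draws its class and a rate vector $\mu$ from any joint distribution satisfying

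$$1/L\le\mu_k/\lambda_k\le L,\qquad \sum_k(\mu_k-\lambda_k)^2/\lambda_k\le L .$$

Given these, the term frequencies $TF_k$ are independent Poisson variables with means $\mu_k$. The features are $x_k=TF_k/\sqrt{p\lambda_k}$. The base rates may follow Zipf's law, and document length may grow arbitrarily slowly. The second constraint keeps the classes overlapping.

**Gaussian model.** Here $x=s+e$. The pair $(s,y)$ has any distribution with $\|s\|^2\le L/p$. The noise $e$ is an independent centered Gaussian vector, whose unknown covariance has eigenvalues in $[1/(Lp),L/p]$.

### 2.3 General Conditions

The analysis uses only four properties. Write $\mathbb E_y$ for expectation within class $y$, and $\Sigma_y=\mathbb E_y\,xx^T$. There are constants $\Lambda,M\ge1$ such that the following hold for both classes, possibly after translating all inputs by a fixed vector.

- **(A1)** $\pi_y\ge1/\Lambda$, $\ \mathbb E_y\|x\|^4\le\Lambda$, $\ \Sigma_y\preceq(\Lambda/n)\,\mathrm{Id}$, and $\Sigma_y\preceq\Lambda\Sigma_{-y}$.
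- **(A2)** $n\sup_{\|v\|\le1}\mathbb E_y(v\cdot x)^4\to0$.
- **(A3)** $\sup_f\mathbb E_y|f(x)-\mathbb E_yf(x)|\to0$, where $f$ ranges over convex functions with 1-Lipschitz gradient and $\nabla f(0)=0$.
- **(A4)** For the SVM with parameter $C$, $\ \sup_t|Q_y(t)-\int_{-\infty}^tq_y|=o_P(1)$. Here $q_y$ is a possibly random density that is $M$-Lipschitz, at most $M$, and at least $1/M$ on $I=[-1-C\Lambda,\,2]$.

Condition (A3) extends the concentration of quadratic forms used in random matrix theory [Bai and Zhou, 2008]. Condition (A4) says that test margins have a smooth distribution, of unknown shape. Section 6.1 proves all four conditions for both models.

## 3 Existing Performance Estimators

### 3.1 Bounds

The counts of [Jaakkola and Haussler, 1999] and [Joachims, 1999] are designed as upper bounds on the leave-one-out error. Confidence bounds are available from the number of support vectors [Campi and Garatti, 2023] and from the margin [Hanneke and Kontorovich, 2026]. All are cheap to compute, but they need not approach the misclassification rate.

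### 3.2 Approximate Leave-One-Out

The span rule [Vapnik and Chapelle, 2000] and the formulas of [Opper and Winther, 2000] and [Wang et al., 2018] give each example its own factor. They require solving linear systems in the kernel matrix of the unbounded support vectors.

That a common factor suffices in high dimension is known from robust regression [El Karoui et al., 2013], and such a factor appears in the mean-field analysis of SVMs on Gaussian classes [Huang, 2017]. For differentiable losses there are rigorous data-driven corrections [Rahnama Rad and Maleki, 2020][Bellec, 2025], most recently for general strongly convex penalties and Gaussian designs [Bellec, 2026]. With a penalty and unknown covariance, these corrections use an inverse Hessian built from the design matrix. The estimator below does not use the design, and it relies on the kink of the loss that those results exclude.

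### 3.3 Bunching

The idea comes from public economics. Taxpayers bunch at a kink of the tax schedule, and comparing the bunch with the neighboring income density measures their elasticity [Saez, 2010]. Some restriction on the underlying density is indispensable [Blomquist et al., 2021]. In a SVM, the unbounded support vectors bunch at the kink of the hinge loss. Their multipliers add information that the economist lacks, since they locate each example inside the bunch. I know of no earlier use of this idea for estimating generalization performance.

## 4 Support Vector Machines

Fix $C>0$.

**Optimization Problem 1 (Primal)**
$$\text{minimize}\quad \tfrac12\|w\|^2+C\sum_i\big(1-y_i(w\cdot x_i+b)\big)_+$$

**Optimization Problem 2 (Dual)**
$$\text{maximize}\quad \sum_i\alpha_i-\tfrac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2\quad\text{subject to}\quad\sum_i\alpha_iy_i=0,\ \ 0\le\alpha_i\le C$$

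The vector $w$ is unique. Take the smallest optimal $b$, with $b=-\infty$ if there are no positive examples. Select α by any measurable rule that commutes with permutations of the sample.

Let $m_i$ be the training margins and $\xi_i=(1-m_i)_+$. The optimality conditions give $w=\sum_i\alpha_iy_ix_i$, with $\alpha_i=0$ if $m_i>1$ and $\alpha_i=C$ if $m_i<1$. The unbounded support vectors form the set $F=\{i:0<\alpha_i<C\}$.

By these conditions, the primal objective at $(w+v,b+\beta)$ exceeds its minimum by

$$H(v,\beta)=\tfrac12\|v\|^2+\sum_jD_j\big(y_j(v\cdot x_j+\beta)\big),\tag{1}$$

where $D_j(t)=C(1-m_j-t)_+-C(1-m_j)_++\alpha_jt\ge0$. Define

$$B(u)=\sup_{v,\beta}\,[\,u\cdot v-H(v,\beta)\,].\tag{2}$$

This is the conjugate of the 1-strongly convex function $\inf_\beta H(\cdot,\beta)$, which is minimal at $0$. Hence $B$ is convex, $\nabla B$ is 1-Lipschitz, and $\nabla B(0)=0$.

For a subspace $U$ put $T_y(U)=\mathbb E_y\,\mathrm{dist}(x,U)^2\le\Lambda$. An index set will stand for the span of its examples. Two facts are used repeatedly.

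- By (A1), enlarging $U$ by $k$ dimensions lowers $T_y(U)$ by at most $\Lambda k/n$.
- By (A3), a fresh $x$ of class $y$ has $\mathrm{dist}(x,U)^2=T_y(U)+o_P(1)$, uniformly in $U$.

## 5 Self-Calibrating Estimators for SVMs

**Definition 1 (Calibrated ξα-Estimators)** *For $0<\tau<\min(1,C)$ and each class $y$, let*

$$\hat r_y=\frac{|\{i:y_i=y,\ C-\tau\le\alpha_i<C\}|}{|\{i:y_i=y,\ 0<\xi_i\le\tau\}|},\qquad d_y(r)=|\{i:y_i=y,\ r\alpha_i+\xi_i\ge1\}|.$$

*With $d_y=d_y(\hat r_y)$, the estimators are*

$$\widehat{Err}=\frac{d_++d_-}{n},\quad \widehat{Rec}=1-\frac{d_+}{n_+},\quad \widehat{Prec}=\frac{n_+-d_+}{n_+-d_++d_-},\quad \widehat{F_1}=\frac{2(n_+-d_+)}{2n_+-d_++d_-}.$$

*A fraction with denominator zero is set to zero.*

The last four formulas are those of [Joachims, 1999]. Only the factor is new. To see where it comes from, put

$$r_y^*=T_y(F),\qquad g_i=m_i-r^*_{y_i}\alpha_i.$$

The $g_i$ will be shown to have the distribution of test margins. Consider their histogram near $t_0=1-r_y^*C$. The bounded support vectors lie to the left of $t_0$, at distance $\xi_i$. The unbounded ones lie to the right, at distance $r_y^*(C-\alpha_i)$. The density of test margins has no jump at $t_0$, so the two sides must join, and this determines $r_y^*$.

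Conditions (A1)–(A4) are assumed for the rest of this section.

### 5.1 Stability of the Threshold

The threshold is not regularized. It is held in place by the examples just outside the margin, which the first lemma counts. The lemma holds for every distribution. It is an instance of the arguments for stable compression and Poisson hulls in [Campi and Garatti, 2023][Last and Molchanov, 2025].

**Lemma 1 (Margins above One)** *Fix a class $y$ and a bounded interval $J\subset(1,\infty)$. Let $A$ be the set of all examples of class $y$ whose margin under the learned rule lies in $J$. Let $N$ be the number of training examples in $A$, and $P$ the probability of $A$. For $0<\epsilon\le1$,*
$$\Pr(|N/n-P|>\epsilon)\le2e\sqrt n\,e^{-n\epsilon^2/4}.$$

**Proof** Adding or deleting examples in $A$ does not alter the primal objective near $(w,b)$. By convexity it does not alter the selected solution. So a sample with $N=k$ decomposes uniquely into a sample with $N=0$ and $k$ examples from that sample's set $A$.

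Let the sample size be Poisson with mean $n$, and write $\mathbb E^l$ for expectation over samples of size $l$. Then

$$\mathbb E\,e^{\theta N-n(e^\theta-1)P}=\sum_{l,k}\frac{e^{-n}n^{l+k}}{l!\,k!}\,\mathbb E^l\big[1_{N=0}(e^\theta P)^ke^{-n(e^\theta-1)P}\big]=\sum_l\frac{e^{-n}n^l}{l!}\,\mathbb E^l\big[1_{N=0}\,e^{nP}\big].$$

The right side does not depend on $\theta$, so it equals 1. Use $e^\theta-1\le\theta+\theta^2$ and Markov's inequality with $\theta=\pm\epsilon/2$. Finally, condition on the sample size being $n$, which has probability at least $1/(e\sqrt n)$. ∎

**Lemma 2 (Stability)** *Consider a sample of size $n$, $n-1$, or $n-2$. Then (A4) holds for its SVM. Suppose random $v,\beta,x$ with $\|x\|=O_P(1)$ satisfy*

$$H(v,\beta)\le C(\|v\|\|x\|+|\beta|).\tag{3}$$

*Then $\|v\|=O_P(1)$ and $\beta=o_P(1)$. Moving the rule by $(v,\beta)$ changes the margin of a fresh example by $o_P(1)$, and the average squared change of the training margins is $o_P(1)$.*

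**Proof** First assume (A4) for the sample size in question. The largest eigenvalue $\Gamma$ of the Gram matrix is $O_P(\sqrt n)$, because its expected squared Frobenius norm is $O(n)$ by (A1). From (1) and (3),

$$\|v\|\le2C\|x\|+\sqrt{2C|\beta|}\le2C\|x\|+C+|\beta|.$$

Fix $0<\delta<1$ and suppose $\beta\ne0$. Let $k$ count the examples of class $-\mathrm{sign}(\beta)$ with $1<m_j\le1+\delta$. Lemma 1 and (A4) give $k\ge\delta n/(2\Lambda M)$ w.h.p. Each of these examples contributes at least $C(|\beta|-\delta-|v\cdot x_j|)$ to $H$. Summing and using (3),

$$|\beta|-\delta\le\sqrt{\Gamma/k}\,\|v\|+\frac{\|v\|\|x\|+|\beta|}{k}\le o_P(1)(1+|\beta|).$$

Since $\delta$ is arbitrary, $\beta=o_P(1)$, and then $\|v\|=O_P(1)$. The claims about margins follow from $v^T\Sigma_yv\le\Lambda\|v\|^2/n$ and $\sum_j(v\cdot x_j)^2\le\Gamma\|v\|^2$.

Now let $(v,\beta)$ be the change caused by deleting an example $x$. This change does not raise the objective of the remaining sample. It raises the loss term of $x$ by at most $C|v\cdot x+\beta|$. So (3) holds, and test margins move by $o_P(1)$. As $q_y$ is bounded, (A4) passes from size $n$ to $n-1$, and then to $n-2$. ∎

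### 5.2 Response to One Example

Take a sample $S$ of size $n-1$ or $n-2$, with functions $H$ and $B$, and add a fresh example $(x,y)$. Let $h$ be its margin before retraining. Let $m$ and $\alpha$ be its margin and multiplier afterwards. Put $\varphi(a)=B(ayx)$. The derivative $\varphi'$ is $\|x\|^2$-Lipschitz.

**Lemma 3 (Gain in Margin)** $\ m=h+\varphi'(\alpha)+o_P(1)$.

**Proof** By the optimality conditions, the change $(v,\beta)$ of the solution minimizes $H(v,\beta)-\alpha y(v\cdot x+\beta)$. Let $(v_0,\beta_0)$ minimize $H(v,\beta)-\alpha y\,v\cdot x$. It exists once both classes occur in $S$, and $v_0=\nabla B(\alpha yx)$.

Comparison with $(0,0)$ shows that both pairs satisfy (3), so $\beta$ and $\beta_0$ are $o_P(1)$. The first pair solves the second problem up to an error of $C|\beta-\beta_0|$. Strong convexity gives $\frac12\|v-v_0\|^2\le C|\beta-\beta_0|$. Hence
$$m-h=y(v\cdot x+\beta)=y\,v_0\cdot x+o_P(1)=\varphi'(\alpha)+o_P(1).\qquad∎$$

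Call an example *δ-critical* if $|m_j-1|\le\delta$ and $\min(\alpha_j,C-\alpha_j)\le\delta$. Such an example is close to entering or leaving $F$.

**Lemma 4 (Few Critical Examples)** *For samples of size $n$ or $n-1$ and fixed $\delta>0$, the expected fraction of δ-critical examples is at most $4M(1+2\Lambda)\delta+o(1)$.*

**Proof** By symmetry it suffices to consider the added example. Let $\bar\varphi(a)=\mathbb E[\varphi(a)\mid S,y]$. For fixed $a\neq0$, (A3) applies to $x\mapsto B(ayx)/a^2$, so $\varphi(a)-\bar\varphi(a)=o_P(1)$. Also $\varphi(0)=0$.

If the example is critical, then $|\alpha-c|\le\delta$ for some $c\in\{0,C\}$. So $\varphi'(\alpha)$ is within $2\delta\|x\|^2$ of $(\varphi(c+\delta)-\varphi(c))/\delta$. Since $\|x\|^2\le\Lambda+o_P(1)$, lemma 3 gives

$$\Big|h-1+\frac{\bar\varphi(c+\delta)-\bar\varphi(c)}{\delta}\Big|\le(1+2\Lambda)\delta+o_P(1).$$

This confines $h$ to two intervals whose centers depend only on $S$ and $y$. Given $S$ and $y$, the distribution function of $h$ is $Q_y$. The bound follows from (A4). ∎

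The Gram matrix of $F$ may be badly conditioned, and $F$ depends on the data. The next lemma therefore treats all index sets at once.

**Lemma 5 (Well-Conditioned Subspaces)** *For each $\epsilon>0$ there is $\theta>0$ such that the following holds w.h.p. Every index set $E$ admits a subspace $U$ and vectors $c_j$, $j\in E$, with*

$$\|c_j\|\le1/\theta,\qquad\sum_jc_j=0,\qquad T_y(U)\le T_y(E)+\epsilon\quad(y=\pm1),$$

*such that $x\mapsto\sum_j(c_j\cdot x)x_j$ is the orthogonal projection onto $U$.*

**Proof** Assume $\epsilon<1$ and put $\eta=\epsilon/(4\Lambda)$. Scan $E$ in increasing order. Keep $j$ if the squared distance of $x_j$ from the span of the examples kept so far is at least $\eta$. Let $E'$ be the kept set. Call a rejected $j$ *exceptional* if $T_{y_j}(\{l\in E':l<j\})\ge2\eta$.

Fix disjoint index sets $E'$ and $W$ in advance. Condition on the examples before some $j\in W$. By (A3), the probability that the squared distance is below $\eta$ while this value of $T_{y_j}$ is at least $2\eta$ is at most some deterministic $\epsilon_n\to0$. So this happens for all $j\in W$ with probability at most $\epsilon_n^{|W|}$. There are at most $3^n$ pairs $(E',W)$, and $3^n\epsilon_n^{\eta n}\to0$. Thus w.h.p. every $E$ has fewer than $\eta n$ exceptional indices.

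If all rejected indices are exceptional, then $|E\setminus E'|<\eta n$. Otherwise $T_y(E')<2\eta$ for one class, and by (A1) $T_y(E')\le2\Lambda\eta$ for both. In either case $T_y(E')\le T_y(E)+2\Lambda\eta$.

Let $X$ have the columns $x_j$, $j\in E'$. By construction $\det X^TX\ge\eta^n$. Its trace is at most $\sum_j\|x_j\|^2$, which is at most $2\Lambda n$ w.h.p. If $k$ eigenvalues of $X^TX$ are below $\theta^2$, bounding every other eigenvalue $\lambda$ by $e^\lambda$ gives $\eta^n\le\theta^{2k}e^{2\Lambda n}$. For a small constant $\theta$ this forces $k\le\eta n$.

Let $Z$ consist of the vectors with coordinate sum zero in the span of the remaining eigenvectors, and put $U=XZ$. Then $U$ has codimension at most $\eta n+1$ in the span of $E'$, which proves the bound on $T_y(U)$ for large $n$. Since $\|Xz\|\ge\theta\|z\|$ on $Z$, the projection of $x$ onto $U$ equals $Xz(x)$ for a linear map $z$ into $Z$ of norm at most $1/\theta$. Define $c_j\cdot x=z_j(x)$ on $E'$ and $c_j=0$ elsewhere. ∎

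**Lemma 6 (One Factor per Class)** *In the sample of size $n$, let $h_i$ be the margin of example $i$ under the SVM trained without it. Then $g_i-h_i=o_P(1)$.*

**Proof** Let $S$ be the sample without $(x,y)=(x_i,y_i)$. Let $F'$ be its set of unbounded support vectors and $N'$ its set of δ-critical examples. We first show, for fixed $a\ge0$, that

$$\varphi(a)=\tfrac12a^2T_y(F')+o_P(1).\tag{4}$$

*Lower bound.* In (2) take $\beta=0$, and let $v$ be the component of $ayx$ orthogonal to the span of $F'\cup N'$. The terms $D_j$ with $j\in F'\cup N'$ vanish. Every other $j$ has $|m_j-1|>\delta$, so $D_j=0$ on $[-\delta,\delta]$.

Given $S$ and $y$, the number $v\cdot x_j$ is a linear function of $x$ of norm at most $a\|x_j\|$. By (A1), (A2), and a union bound, $\max_j|v\cdot x_j|\le\delta$ w.h.p. Then all $D_j$ vanish, and

$$\varphi(a)\ge\tfrac12a^2\,\mathrm{dist}(x,F'\cup N')^2\ge\tfrac12a^2\big(T_y(F')-\Lambda|N'|/n\big)-o_P(1).$$

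*Upper bound.* Apply lemma 5 to $E=F'\setminus N'$, and put $z_j=ay\,c_j\cdot x$. By (A2), $\max_j|z_j|\le\delta$ w.h.p. For $j\in E$ we have $m_j=1$ and $\delta<\alpha_j<C-\delta$, so $D_j(t)\ge\delta|t|$. Hence for all $v$ and $\beta$,

$$H(v,\beta)\ge\tfrac12\|v\|^2+\sum_{j\in E}z_j(v\cdot x_j+\beta)=\tfrac12\|v\|^2+ay\,v\cdot\Pi_Ux,$$

where $\Pi_U$ is the projection onto $U$. Inserting this into (2) gives

$$\varphi(a)\le\tfrac12a^2\,\mathrm{dist}(x,U)^2\le\tfrac12a^2\big(T_y(F')+\Lambda|N'|/n+\epsilon\big)+o_P(1).$$

Since $\delta$ and $\epsilon$ are arbitrary, lemma 4 yields (4).

Now apply (4) on a fine fixed grid of values $a$ and take difference quotients. As $\varphi'$ is $\|x\|^2$-Lipschitz, $\sup_{0\le a\le C}|\varphi'(a)-aT_y(F')|=o_P(1)$. By lemma 3,
$$m_i-h_i=\alpha_iT_y(F')+o_P(1).$$

It remains to replace $F'$ by $F$. Suppose $j\ne i$ belongs to exactly one of these sets. Then it has margin 1 in one solution and multiplier $0$ or $C$ in the other. So it is δ-critical in the latter, or its margin moves by more than $\delta$. Lemmas 2 and 4 give $|F\triangle F'|=o_P(n)$, and hence $T_y(F')=r_y^*+o_P(1)$. ∎

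**Lemma 7 (Distribution of the Corrected Margins)** *Let $G_y$ be the empirical distribution function of the $g_i$ in class $y$. Then $\sup_{t\in I}|G_y(t)-Q_y(t)|=o_P(1)$.*

**Proof** We use the second moment argument of [Rogers and Wagner, 1978]. Fix a bounded Lipschitz function $\psi$. Let $e_i$ be $1_{y_i=y}\psi(h_i)$ minus its conditional mean given the other examples.

In $\mathbb E\,e_1e_2$, replace both rules by the one trained without examples 1 and 2. By lemma 2 this changes the expectation by $o(1)$. The two factors are then conditionally independent and centered. So $\mathbb E\,e_1e_2\to0$ and $n^{-1}\sum_ie_i=o_P(1)$.

By lemma 2 again, each conditional mean is $\pi_y\int\psi\,dQ_y+o_P(1)$. With lemma 6, symmetry, and boundedness, this gives $\int\psi\,dG_y-\int\psi\,dQ_y=o_P(1)$. Finally, enclose the indicators of $(-\infty,t]$, $t\in I$, between finitely many narrow ramp functions, and use $q_y\le M$. ∎

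### 5.3 Error Rate, Recall, Precision, and $F_1$

These lemmas determine the bias of the ξα-count for every factor.

**Theorem 1 (Bias for an Arbitrary Factor)** *Let $r\ge0$ be any factor, possibly depending on the data. Put $\Delta=d_y(r)/n_y-Q_y(0)$ and $a_0=\min(C,1/(2\Lambda))$. Then*

$$|\Delta|\le MC\,|r-r^*_y|+o_P(1),\qquad \mathrm{sign}(r-r_y^*)\,\Delta\ge\frac1M\min\big(\tfrac12,\,a_0|r-r_y^*|\big)-o_P(1).$$

*In particular, the count is consistent if and only if $r-r_y^*=o_P(1)$.*

**Proof** Example $i$ is counted exactly when $m_i\le r\alpha_i$, that is, when $g_i\le(r-r_y^*)\alpha_i$. Since $\alpha_i\le C$, the first bound follows from lemma 7 and $q_y\le M$. It is trivial if $C|r-r_y^*|>1$.

Every example with $g_i\le\frac12$ has $\alpha_i\ge a_0$. Indeed, either $\alpha_i=C$, or $m_i\ge1$ and $r_y^*\alpha_i\ge\frac12$. Put $t=\min(\frac12,a_0|r-r_y^*|)$. If $r>r_y^*$, all examples with $g_i\le t$ are counted. If $r<r_y^*$, only examples with $g_i\le-t$ are counted. Lemma 7 and $q_y\ge1/M$ give the second bound. ∎

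The main result is that the ratio in definition 1 finds this factor.

**Theorem 2 (Consistency of the Calibrated ξα-Estimators)** *There is a constant $K=K(C,\Lambda,M)$ such that, for every fixed $0<\tau<\min(1,C)$, w.h.p. each of*

$$|\hat r_\pm-r^*_\pm|,\quad|\widehat{Err}-Err|,\quad|\widehat{Rec}-Rec|,\quad|\widehat{Prec}-Prec|,\quad|\widehat{F_1}-F_1|$$

*is at most $K\tau$. All of them are $o_P(1)$ if $\tau=\tau_n$ tends to zero sufficiently slowly.*

**Proof** Write $r^*=r_y^*$ and $t_0=1-r^*C$. By the optimality conditions, $0<\xi_i\le\tau$ is equivalent to $g_i\in[t_0-\tau,t_0)$. If $r^*>0$, then $C-\tau\le\alpha_i<C$ is equivalent to $g_i\in(t_0,t_0+r^*\tau]$. If $r^*=0$, it implies $g_i=1$. All these points lie in the interior of $I$. In both cases lemma 7 and (A4) give

$$\hat r_y=\frac{\int_{t_0}^{t_0+r^*\tau}q_y}{\int_{t_0-\tau}^{t_0}q_y}+o_P(1).$$

The averages of $q_y$ over the two adjacent intervals differ by at most $M(1+r^*)\tau/2$, and each is at least $1/M$. Therefore

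$$|\hat r_y-r^*|\le\tfrac12\Lambda(1+\Lambda)M^2\tau+o_P(1).$$

Theorem 1 now gives $d_y/n_y=Q_y(0)+O(\tau)+o_P(1)$. Also $n_y/n-\pi_y=o_P(1)$, and ties at margin zero have probability $o_P(1)$. By (A1) and (A4), the probability of a true positive is at least $1/(\Lambda M)$ w.h.p. Near such a contingency table the four performance measures are Lipschitz functions of its entries. This proves the bounds. The last claim follows by a diagonal argument. ∎

The other end of the bunch can be used in the same way. Within a class, the ratio $|\{i:0<\alpha_i\le\tau\}|/|\{i:1<m_i\le1+\tau\}|$ also estimates $r_y^*$, by the same proof at the point $1$ instead of $t_0$.

## 6 Scope of the Result

### 6.1 Do the Conditions Hold for Bag-of-Words Data?

**Theorem 3 (The Two Models)** *The topic model and the Gaussian model satisfy (A1)–(A4), with constants depending only on $C$ and $L$. Hence the calibrated ξα-estimators are consistent in both.*

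**Proof** Below, $K$ denotes constants depending only on $C$ and $L$. In the topic model, subtract $\sqrt{\lambda_k/p}$ from feature $k$. In the Gaussian model, rotate so that the noise covariance is diagonal. Neither operation affects margins or multipliers.

Call $(\mu,y)$, respectively $(s,y)$, the latent variable. Given it, $x=s+e$ with $\|s\|^2\le L/p$, and the $e_k$ are independent and centered with

$$\frac1{Lp}\le\mathbb E\,e_k^2\le\frac Lp,\qquad\mathbb E\,e_k^4\le\frac{\kappa_n}{p},\qquad\kappa_n\to0.\tag{5}$$

For Poisson counts this follows from $\mathbb E\,e_k^4=(3\mu_k^2+\mu_k)/(p\lambda_k)^2$.

*Conditions (A1) and (A2).* By (5), $\mathrm{Id}/(Lp)\preceq\Sigma_y\preceq2L\,\mathrm{Id}/p$ and $\mathbb E\|e\|^4\le L^2+\kappa_n$. For unit $v$, also $\mathbb E(v\cdot e)^4\le3L^2/p^2+\kappa_n/p$. Both conditions follow.

*Condition (A3).* Let $e$ have independent centered coordinates satisfying (5). Let $e^{(k)}$ be $e$ with coordinate $k$ set to zero. For $f$ as in (A3),

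$$|f(e)-f(e^{(k)})|\le|\partial_kf(e^{(k)})||e_k|+\tfrac12e_k^2,\qquad\sum_k\partial_kf(e^{(k)})^2\le2\|\nabla f(e)\|^2+2\|e\|^2\le4\|e\|^2.$$

The Efron–Stein inequality gives $\mathrm{Var}f(e)\le8L^2/p+\kappa_n/2$.

Since $|f(x)-f(x')|\le(\|x\|+\|x'\|)\|x-x'\|$, it suffices to couple $x$ with one such vector $e^\circ$, independent of the latent variable, so that $\mathbb E\|x-e^\circ\|^2\to0$. In the Gaussian model take $e^\circ=e$. In the topic model take a document with the base rates, coupled so that the counts of word $k$ differ by a Poisson variable of mean $|\mu_k-\lambda_k|$. By Cauchy–Schwarz,

$$\mathbb E\big[\|x-e^\circ\|^2\mid\mu\big]=\sum_k\frac{|\mu_k-\lambda_k|+(\mu_k-\lambda_k)^2}{p\lambda_k}\le\sqrt{\frac{L}{p\min_k\lambda_k}}+\frac Lp\to0.$$

*Condition (A4), step 1: size of the solution.* Comparison with the rule $(0,0)$ gives $\|w\|^2\le2Cn$ and $\sum_i\xi_i\le n$. Given the labels, $\|\sum_{i:y_i=y}(x_i-\mathbb E_yx)\|^2$ has mean and variance $O(n)$ by (A1). So the sample class means satisfy $\|\bar x_y\|^2\le K/n$ w.h.p. Averaging $m_i\ge1-\xi_i$ over each class now gives $|b|\le K$.

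For a small constant $t>0$, the dual point with coordinates $tn/n_{y_i}$ is feasible. Its value is $2tn-\frac12t^2n^2\|\bar x_+-\bar x_-\|^2\ge tn$. Hence $\sum_i\alpha_i\ge tn$ and $\|\alpha\|\ge t\sqrt n$.

*Step 2: many weights have constant size.* Write $w(u)=\sum_iu_ix_i$, and consider all $u\in[-C,C]^n$ with $\|u\|\ge t\sqrt n$. We use a net obtained by random rounding, as in [Livshyts, 2021]. Choose $\epsilon>0$ with $(1-2\epsilon)p\ge(1+\epsilon)n$.

Round the coordinates of $u$ independently and without bias to neighboring multiples of $\zeta\le\min(1,t/2)$. Some outcome $u'$ satisfies
$$\|w(u)-w(u')\|^2\le\zeta^2\sum_i\|x_i\|^2,$$
and the right side is at most $K\zeta^2n$ w.h.p. So there is a constant $A$, independent of $\zeta$, such that $w(u)$ and $w(u')$ differ by more than $A\zeta$ in at most $\epsilon p$ coordinates. There are at most $(K/\zeta)^n$ possible $u'$, each with $\|u'\|\ge t\sqrt n/2$.

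Fix $u'$ and the latent variables. The coordinates of $w(u')$ are independent. Each is a sum of independent terms whose total variance is at least $1/K$ and whose fourth central moments sum to at most $K\kappa_n$. By the Berry–Esseen theorem, each lies in $[-2A\zeta,2A\zeta]$ with probability at most $KA\zeta$ for large $n$. The probability that some $u'$ has at least $(1-2\epsilon)p$ such coordinates is at most

$$(K/\zeta)^n\,2^p\,(KA\zeta)^{(1+\epsilon)n}.$$

This tends to zero for a small constant $\zeta$. Taking $u_i=y_i\alpha_i$ shows that w.h.p. at least $\epsilon p$ weights satisfy $|w_k|\ge A\zeta$. Since $\|w\|^2\le2Cn$, a set $W$ of at least $\epsilon p/2$ of them also satisfies $|w_k|\le K$.

*Step 3: smoothing.* Fix such a rule and the latent variable of a fresh example. The part $y\sum_{k\in W}w_ke_k$ of its margin has a variance between two positive constants. By (5) and Berry–Esseen, its distribution function is uniformly within $o(1)$ of a centered Gaussian one. It is conditionally independent of the rest of the margin, which has second moment at most $K$ by step 1.

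So $Q_y$ is uniformly within $o(1)$ of a mixture of Gaussian distribution functions. Their variances lie between two positive constants, and their centers are bounded by a constant with probability at least $1/2$. The density of this mixture is bounded, Lipschitz, and bounded below on $I$. ∎

### 6.2 Could a Constant Factor Do the Same?

**Corollary 1 (No Constant Factor)** *Consider the Gaussian model with noise covariance $\mathrm{Id}/p$ and $p/n\to\gamma>1$. A constant factor $r\ge1$ overestimates the error rate by an amount bounded away from zero, for every $\gamma$. A constant factor $r<1$ underestimates it by such an amount whenever $\gamma>1/(1-r)$.*

**Proof** The training vectors are almost surely linearly independent, so
$$r_y^*=1-|F|/p+o(1)\ge1-1/\gamma-o(1).$$
The set $F$ consists of the examples with $1-r_{y_i}^*C<g_i<1$. Lemma 7 gives $|F|/n\ge C(1-1/\gamma)/M-o_P(1)$. So $r_y^*$ is also bounded away from 1 w.h.p. Apply theorem 1. ∎

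In all these tasks $\|x\|^2\to1$, and $x\cdot x'\to0$ for independent examples. The limiting kernel values therefore do not indicate which factor to use.

### 6.3 Is Smoothness Needed?

**Proposition 1 (Failure without (A4))** *There are two tasks satisfying (A1)–(A3) in which $\xi=0$ w.h.p. and $\max_i|\alpha_i-1|=o_P(1)$, although their error rates tend to $1/2$ and to $0$.*

**Proof** Take $C=2$, $p=n^4$, and equally likely classes. Let $x=ys+e$, where $e\sim N(0,\sigma^2\mathrm{Id}/p)$, the vector $s$ is fixed with $n\|s\|^2=1-\sigma^2$, and $\sigma^2\in\{1,\frac12\}$. Conditions (A1) and (A2) are immediate, and (A3) follows from the Efron–Stein calculation above.

The Gram matrix is within $O_P(1/n)$, in Frobenius norm, of the matrix with entries $\sigma^2 1_{i=j}+y_iy_j(1-\sigma^2)/n$. For the latter matrix the dual is $\sigma^2$-strongly concave, with solution

$$\alpha_i=\frac{2/n_{y_i}}{\sigma^2(1/n_++1/n_-)+4(1-\sigma^2)/n}=1+o_P(1).$$

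The perturbation moves the solution by $O_P(n^{-1/2})$ in Euclidean norm. So w.h.p. all examples are unbounded support vectors and $\xi=0$. The equations $m_i=1$ then give $b=o_P(1)$.

For $\sigma^2=1$ the label is independent of $x$, and the error rate is $1/2$. For $\sigma^2=\frac12$ a fresh example has margin $\frac12+o_P(1)$. ∎

Thus no estimator that uses only the labels, ξ, and α, and is insensitive to vanishing perturbations of α, can be consistent under (A1)–(A3) alone.

## 7 Summary and Conclusions

In high dimension the bias of the ξα-estimator can be removed using only the quantities it already reads. Each class has one correct factor. It is the factor that joins the histogram of the multipliers continuously to the histogram of the slacks, and a ratio of two counts estimates it. The resulting estimates of error rate, recall, precision, and $F_1$ are consistent for the rule actually learned, with no retraining and no linear algebra.

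The results are asymptotic and for fixed $C$. They give no convergence rate and no finite-sample rule for choosing $\tau$. Condition (A3) requires the documents of a class to be about equally far from any fixed subspace, which a collection with many near-duplicates would violate. No experiments are reported here, and the accuracy of the calibrated estimators on real text collections remains to be measured.
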